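# Hybrid Iterative Methods for Variational Inequalities without Uniform Asymptotic Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for viscosity and hybrid methods that evaluate a nonexpansive semigroup at times tending to infinity usually require uniform asymptotic regularity. We prove that asymptotic regularity of the individual orbits is enough. The domain is a bounded closed convex subset of a Banach space which is uniformly smooth, or uniformly convex with a uniformly Gâteaux differentiable norm. The proof rests on a uniform boundedness principle: all orbits spend a uniformly bounded time in the region where the variational inequality fails by a given margin. The results extend to demicontinuous nearly asymptotically nonexpansive semigroups whose error terms are small relative to the parameters. In particular, in these spaces Halpern's two necessary conditions are sufficient for every asymptotically regular nonexpansive mapping. In the uniformly convex case we also remove the "acceptably paired" hypothesis from Bruck's method for uniformly Lipschitzian pseudo-contractions.

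*Mathematics Subject Classification*: 47H09, 47H20, 47J25, 46B20.

*Key words and phrases*: asymptotic regularity, nonexpansive semigroup, variational inequality, Halpern iteration, Bruck's method, pseudo-contractive mapping.

## 1 Introduction

A variational inequality over a fixed point set can often be solved without computing a projection onto that set. Call a real Banach space $X$ *admissible* if it is uniformly smooth, or uniformly convex with a uniformly Gâteaux differentiable norm, and let $J$ be its normalized duality mapping. The basic result is the following.

**Theorem 1.1 (Reich [14]; Takahashi and Ueda [22])** *Let $C$ be a nonempty bounded closed convex subset of an admissible space, and let $S:C\to C$ be nonexpansive. For $u$ in $C$, the solutions of $z_b=bu+(1-b)Sz_b$ converge strongly, as $b\to0^+$, to the unique point $Qu$ of the fixed point set $F(S)$ satisfying*

$$\langle u-Qu,J(v-Qu)\rangle\le0,\quad\forall v\in F(S).$$

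*The mapping $Q$ is the sunny nonexpansive retraction of $C$ onto $F(S)$. In particular, $Q(Qu+t(u-Qu))=Qu$ for $0\le t\le1$.*

Now let $\mathcal T=\{T_s:s\in G\}$ be a semigroup on $C$ with common fixed point set $F$. Given $A:C\to C$, put $\mathcal F=I-A$ and consider the problem

$$\text{find } y^* \text{ in } F \text{ such that } \langle\mathcal Fy^*,J(y^*-v)\rangle\le0 \text{ for all } v \text{ in } F.\tag{1.1}$$

Three methods for (1.1) use one member of $\mathcal T$ at each step:

$$y_n=b_nAy_n+(1-b_n)T_{s_n}y_n,\tag{1.2}$$

$$x_{n+1}=T_{s_n}x_n-\alpha_n\mathcal F(T_{s_n}x_n),\tag{1.3}$$

$$x_{n+1}=(1-\lambda_n(1+\theta_n))x_n+\lambda_nT_{s_n}x_n+\lambda_n\theta_nAx_n.\tag{1.4}$$

The first is the implicit viscosity method. The second is Yamada's hybrid steepest descent method [25], which for constant $A$ is Halpern's iteration [11]. The third is the functional Bruck method of Sahu, Wong and Yao [16].

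For $s_n\to\infty$, the standard hypothesis is *uniform asymptotic regularity*:

$$\lim_{t\to\infty}\ \sup_{x\in C}\|T_{t+h}x-T_tx\|=0,\quad\forall h\in G.\tag{1.5}$$

Schu [17] used it for the powers of an asymptotically nonexpansive mapping. Domínguez Benavides, López Acedo and Xu [9], Aleyner and Reich [1], and Song and Xu [19] used it for semigroups. Lim and Xu [12] assumed instead that the approximants are approximate fixed points. Sahu, Wong and Yao sought to dispense with (1.5), and isolated its role as the property

$$(\mathscr A)\qquad x_s-T_sx_s\to0\quad\Longrightarrow\quad x_s-T_hx_s\to0\ \text{ for all } h \text{ in } G\qquad(s\to\infty).$$

Regularity can also be avoided by changing the algorithm and computing ergodic means (see, e.g., [18]).

The same issue arises for a single nonexpansive mapping. Halpern [11] showed that the conditions

$$(L1)\quad\alpha_n\to0,\qquad\qquad(L2)\quad\sum_n\alpha_n=\infty$$

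are necessary for his iteration. They are not sufficient in general [21]. They are sufficient for averaged mappings [6, 20] and for strongly nonexpansive mappings [15], but these mappings satisfy (1.5).

We show that the supremum in (1.5) can be deleted in every admissible space. Pointwise asymptotic regularity does not imply $(\mathscr A)$ (Example 2.1), so the usual passage through approximate fixed points is unavailable. Its replacement is Theorem 3.4. For an asymptotically regular nonexpansive semigroup on $C$, it says the following.

*For each $u$ in $C$ and $\varepsilon>0$ there is $N$ such that, for every $x$ in $C$, the times $t$ with $\langle u-Qu,J(T_tx-Qu)\rangle\ge\varepsilon$ can be covered by $N$ intervals of length one.*

Here $Q$ is the sunny nonexpansive retraction onto $F$. This passage from single orbits to a uniform estimate resembles the Blum–Hanson theorem [2] of linear ergodic theory. Neither Opial's condition nor weak continuity of $J$ is used, so all $L_p$ spaces with $1<p<\infty$ are covered.

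Section 2 fixes the notation. Section 3 proves the estimate above, more generally for demicontinuous nearly asymptotically nonexpansive semigroups. Section 4 deduces the convergence of (1.2)–(1.4) for uniformly continuous generalized $\Phi$-pseudo-contractive $A$, without any comparison of consecutive parameters. Section 5 gives applications, including a second aim of [16]: the removal of Bruck's acceptably paired condition [3]. We achieve this for uniformly Lipschitzian pseudo-contractions in uniformly convex admissible spaces.

## 2 Preliminaries

From now on $X$ is admissible and $C\subseteq X$ is nonempty, bounded, closed and convex. After rescaling the norm we assume $\operatorname{diam}C\le1$.

### 2.1 Geometry of the space

The space $X$ is reflexive, $J$ is single-valued, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

For each fixed $e$, the function $x\mapsto\langle e,Jx\rangle$ is uniformly continuous on bounded sets.

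Suppose $X$ is uniformly smooth. Its modulus of smoothness $\rho$ is continuous and nondecreasing, satisfies $\rho(t)=o(t)$ as $t\to0$, and gives

$$\|x+y\|+\|x-y\|\le2\|x\|\bigl(1+\rho(\|y\|/\|x\|)\bigr),\quad x\ne0.\tag{2.2}$$

In this case $J$ is uniformly continuous in norm on bounded sets. Hence, by (2.1),

$$\omega(r):=\sup\{\|x+y\|^2+\|x-y\|^2-2\|x\|^2:\|x\|\le1,\ \|y\|\le r\}=o(r).\tag{2.3}$$

### 2.2 Mappings and semigroups

A mapping $T:C\to C$ is

1. *demicontinuous* if it sends norm convergent sequences $x_n\to x$ to weakly convergent sequences $Tx_n\rightharpoonup Tx$;
2. *uniformly Lipschitzian* if its powers have a common Lipschitz constant;
3. *pseudo-contractive* if $\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2$ for all $x,y$;
4. *generalized $\Phi$-pseudo-contractive* if the right side in 3 can be replaced by $\|x-y\|^2-\Phi(\|x-y\|)$, where $\Phi$ is strictly increasing and $\Phi(0)=0$.

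Let $G$ be $\mathbb N_0=\{0,1,2,\dots\}$ or $[0,\infty)$. A *semigroup* is a family of mappings $T_s:C\to C$, $s\in G$, with $T_0=I$ and $T_{s+t}=T_sT_t$. No continuity in $s$ is required. It is *nearly asymptotically nonexpansive* if

$$\|T_sx-T_sy\|\le\|x-y\|+a_s,\quad\forall x,y\in C,\qquad\text{where }\lim_{s\to\infty}a_s=0.\tag{2.4}$$

We take $0\le a_s\le1$ and $a_0=0$. On bounded domains this is the class defined in [16]. It contains the nonexpansive semigroups ($a_s=0$) and the powers of asymptotically nonexpansive mappings. The semigroup is *asymptotically regular* if

$$\lim_{t\to\infty}\|T_{t+h}x-T_tx\|=0,\quad\forall x\in C,\ \forall h\in G.$$

**Example 2.1** Let $C$ be a ball about $0$ in $L_p(0,\infty)$, $1<p<\infty$, and let $T_sx=x(\cdot+s)$. Every orbit tends to $0$. Let $x_{2n}$ be a point on the boundary of $C$ proportional to $(-1)^{\lfloor t\rfloor}1_{(0,n^2)}(t)$, and let $x_s=0$ for all other $s$. Then $x_s-T_sx_s\to0$, while $\|x_{2n}-T_1x_{2n}\|\to\operatorname{diam}C$. Thus $(\mathscr A)$ and (1.5) both fail.

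Restrict to integer times and take the product with the averaged mapping of Genel and Lindenstrauss [10]. The result is an asymptotically regular semigroup in $L_p\oplus_2\ell_2$ which fails $(\mathscr A)$ and has an orbit that does not converge in norm.

### 2.3 Auxiliary results

We write $\operatorname{LIM}$ for a fixed Banach limit. We also use the fact that an ultrapower of a uniformly convex space is uniformly convex.

**Lemma 2.2 (cf. Bruck [4])** *Let $S$ be a nonexpansive mapping on a closed convex subset of a uniformly convex space. If $S$ is isometric on a subset $\Omega$, then it is affine on $\overline{\operatorname{conv}}\,\Omega$.*

*Proof.* By strict convexity, $S$ is affine on each segment with endpoints in $\Omega$. It is therefore isometric on $(1-t)\Omega+te$ whenever $e\in\Omega$ and $0\le t\le1$. Induction on the number of points gives $S(\sum t_je_j)=\sum t_jSe_j$ for convex combinations of points of $\Omega$. Now pass to the closure. □

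**Lemma 2.3 (Pisier [13])** *Every uniformly smooth Banach space has an equivalent norm $\|\cdot\|_0\ge\|\cdot\|$ such that, for some $\nu\ge2$ and $\kappa>0$,*

$$\|\tfrac12(x+y)\|_0^\nu+\kappa\|x-y\|_0^\nu\le\tfrac12(\|x\|_0^\nu+\|y\|_0^\nu),\quad\forall x,y.$$

**Lemma 2.4 (Xiang [24])** *A continuous generalized $\Phi$-pseudo-contractive self-mapping of a nonempty closed convex subset of a Banach space has a unique fixed point.*

## 3 Existence results and a uniform bound along orbits

Throughout Sections 3 and 4 we assume:

**(H)** $\mathcal T$ is an asymptotically regular semigroup of demicontinuous self-mappings of $C$ satisfying (2.4), and $A:C\to C$ is uniformly continuous and generalized $\Phi$-pseudo-contractive.

Fix a free ultrafilter $\mathcal V$ on $\mathbb N$, and let $Px$ be the weak limit of $T_kx$ along $\mathcal V$. Then $P:C\to C$ is nonexpansive. The use of this mapping in part (a) below is familiar in the theory of asymptotically regular semigroups (see Wiśnicki [23]).

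**Proposition 3.1** *(a) $F(P)=F$. Hence $F$ is nonempty and is the range of a sunny nonexpansive retraction $Q$.*

*(b) Let $\psi$ be continuous and convex on $C$. Suppose that either $\limsup_{k\to\infty}\psi(T_kx)\le\psi(x)$ for all $x$, where $k$ runs through $\mathbb N$, or $\psi(QPx)\le\psi(x)$ for all $x$. Then*

$$\psi(Qu)\le\psi(Qu+t(u-Qu)),\quad\forall u\in C,\ 0\le t\le1.$$

*(c) Problem (1.1) has a unique solution $y^*$, and $QAy^*=y^*$.*

*Proof.* (a) Clearly $F\subseteq F(P)$. Let $Px=x$, put $u_n=T_nx-x$, and take limits along $\mathcal V$. Then $u_n\rightharpoonup0$. Let $r=\lim_n\|u_n\|$. By asymptotic regularity $T_{n+t}x\rightharpoonup x$, so

$$\|T_tx-x\|\le\lim_n\|T_tx-T_{n+t}x\|\le r+a_t,\quad\forall t\in G.$$

For $m>n$ this gives $\|u_n-u_m\|\le r+a_{m-n}+a_n$. Together with weak lower semicontinuity, it follows that $\lim_n\lim_m\|u_n-u_m\|=r$.

If $X$ is uniformly convex and $r>0$, we obtain the contradiction

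$$r\le\lim_n\lim_m\lim_l\|u_n-\tfrac12(u_m+u_l)\|<r.$$

If $X$ is uniformly smooth and $r>0$, choose unit functionals $f_n$ norming $u_n$. Both $\langle u_m,f_n\rangle$ and $\langle u_n,f_m\rangle$ vanish in the iterated limit. Test $u_n-u_m+tu_n$ against $f_n$, and $u_n-u_m-tu_n$ against $-f_m$. Then (2.2) gives $(2+t)r\le2r(1+\rho(t))$, which is false for small $t>0$.

Thus $r=0$ and $T_tx\to x$. By demicontinuity $T_hT_tx\rightharpoonup T_hx$, so $T_hx=x$ for every $h$. The remaining assertion is Theorem 1.1 for $P$.

(b) Put $S=P$ in the first case and $S=QP$ in the second. In both cases $S$ is nonexpansive, $F(S)=F$, and $\psi\circ S\le\psi$. If $z_b=bw+(1-b)Sz_b$, convexity gives $\psi(z_b)\le\psi(w)$. Hence $\psi(Qw)\le\psi(w)$ by Theorem 1.1. Take $w=Qu+t(u-Qu)$.

(c) By Lemma 2.4, for $0<b<1$ there is $z_b=bAz_b+(1-b)Qz_b$. Put $p_b=Qz_b$. Then $\|z_b-p_b\|\le b$ and $Az_b-p_b=b^{-1}(z_b-Qz_b)$. Theorem 1.1 and the uniform continuity of $A$ give

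$$\sup_{v\in F}\langle Ap_b-p_b,J(v-p_b)\rangle\le o(1)\quad(b\to0).$$

Take $v=p_{b'}$, interchange $b$ and $b'$, and add. This yields $\Phi(\|p_b-p_{b'}\|)\to0$. Thus $p_b$ converges, and its limit solves (1.1). The same addition proves uniqueness, and Theorem 1.1 gives $QAy^*=y^*$. □

Let $(x_i,s_i)$ be a family in $C\times G$, with an ultrafilter on its index set along which $s_i\to\infty$. Write $\lim_i$ for limits along this ultrafilter. We call the family *recurrent* if at least one of the following holds:

(R1) $\lim_iW(T_{s_i}x_i)=\lim_iW(x_i)$ for every bounded function $W:C\to\mathbb R$;

(R2) $\lim_i\|\frac12(x_i+T_{s_i}x_i)-q\|=\lim_i\|x_i-q\|$ for every $q$ in $F$.

For such a family put

$$\varphi_h(y)=\lim_i\|T_hx_i-y\|\quad(h\in\mathbb N_0,\ y\in X),\qquad\varphi=\varphi_0.$$

For $w$ in $C$ we have $\varphi_{k+h}(T_kw)\le\varphi(w)+a_{k+h}+\|T_{k+h}w-T_kw\|$. Therefore

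$$\limsup_{k\to\infty}\varphi_{k+h}(T_kw)\le\varphi(w),\quad\forall h\in\mathbb N_0.\tag{3.1}$$

We would like to pass to the weak limit of $T_kw$ in (3.1), but the functions $\varphi_{k+h}$ move with $k$. The next two lemmas overcome this difficulty, one for each kind of admissible space.

**Lemma 3.2** *If $X$ is uniformly smooth, every recurrent family satisfies $\varphi(QPw)\le\varphi(w)$ for all $w$ in $C$.*

*Proof.* Put $q=QPw$. We may assume $\varphi(q)>0$. Fix $\tau$ and $r$ in $(0,1)$, and let $\gamma=2\varphi(q)\rho(\tau/\varphi(q))$, so that $\gamma=o(\tau)$. We shall place smoothed versions of the moving functions below a single smooth convex function which they almost touch at $q$. As in Šmulyan's criterion, this controls their slopes uniformly.

*Step 1: smoothing.* For a finite nonempty $E\subseteq\mathbb N_0$, $x$ in $C$ and $y$ in $X$, define the Moreau envelope

$$V_E(x,y)=\min_{z\in C}\Bigl\{\max_{h\in E}\|T_hx-z\|+\frac{\|z-y\|^2}{\tau}\Bigr\}.$$

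It increases with $E$, and $V_E(T_kx,y)=V_{E+k}(x,y)$. As a function of $y$ it is convex and Lipschitzian on bounded sets, uniformly in $x$ and $E$.

Let $y\in C$. Comparison with the choice $z=y$ shows that a minimizer $z$ satisfies $\|z-y\|\le\tau$, and that

$$\max_{h\in E}\|T_hx-y\|-\tau\le V_E(x,y)\le\max_{h\in E}\|T_hx-y\|.\tag{3.2}$$

Using the same $z$ at $y\pm e$, we obtain

$$V_E(x,y+e)+V_E(x,y-e)\le2V_E(x,y)+\tau\omega(r)\quad\text{if }\|e\|\le r\tau.\tag{3.3}$$

Using $T_tz$ as a competitor, we obtain

$$V_E(T_tx,T_ty)\le V_E(x,y)+4a_t/\tau.\tag{3.4}$$

Define

$$\Theta_E(y)=\lim_iV_E(x_i,y),\qquad\Theta^m=\sup_{\min E\ge m}\Theta_E,\qquad\Theta=\lim_{m\to\infty}\Theta^m.$$

The last limit is decreasing, and all these functions are convex and continuous. Since $\Theta^m$ is the limit of an increasing net, it inherits (3.3). By (3.4), $\Theta^{m+k}(T_ky)\le\Theta^m(y)+4a_k/\tau$ for $y$ in $C$. Thus Proposition 3.1(b) applies to $\Theta$ and gives

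$$\Theta(q+r\tau(Pw-q))\ge\Theta(q).\tag{3.5}$$

*Step 2: recurrence.* We claim that

$$\Theta_E(q)\le\Theta_{E+k}(q)+\gamma+\max_{h\in E}a_h,\quad\forall E,\ \forall k\in\mathbb N_0.\tag{3.6}$$

By (3.4), $V_E(T_{s_i}x_i,q)\le V_{E+k}(x_i,q)+4a_{s_i-k}/\tau$ once $s_i\ge k$. Under (R1), the claim follows by taking $W=V_E(\cdot,q)$.

Suppose (R2) holds, and let $e_i\in C$ satisfy $\lim_i\|e_i-q\|\le\tau$. By (2.2),

$$\lim_i\bigl(\|x_i-e_i\|+\|x_i+e_i-2q\|\bigr)\le2\varphi(q)+\gamma.$$

By (R2) and the triangle inequality,

$$\lim_i\bigl(\|T_{s_i}x_i-e_i\|+\|x_i+e_i-2q\|\bigr)\ge2\varphi(q).$$

Hence $\lim_i\|x_i-e_i\|\le\lim_i\|T_{s_i}x_i-e_i\|+\gamma$.

Let $z_i$ be a minimizer for $V_{E+k}(x_i,q)$. For $h$ in $E$, apply the last inequality to $e_i=T_{s_i-k-h}z_i$. It gives

$$\lim_i\|T_hx_i-T_{s_i-k}z_i\|\le\lim_i\|x_i-e_i\|+a_h\le\lim_i\|T_{k+h}x_i-z_i\|+\gamma+a_h.$$

Also $\lim_i\|T_{s_i-k}z_i-q\|\le\lim_i\|z_i-q\|$. Using $T_{s_i-k}z_i$ as a competitor for $V_E(x_i,q)$ proves (3.6).

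*Step 3: the weak limit.* Fix $m$ and $E$ with $\min E\ge m$. Put $e_k=r\tau(T_kw-q)$. The point $q$ lies on the segment from $q-e_k$ to $T_kw$. Convexity, the inequality $\Theta_{E+k}\le\Theta^m$, and (3.3) for $\Theta^m\ge\Theta$ give

$$\begin{aligned}(1+r\tau)\Theta_{E+k}(q)&\le\Theta^m(q-e_k)+r\tau\,\Theta_{E+k}(T_kw)\\&\le2\Theta^m(q)-\Theta(q+e_k)+\tau\omega(r)+r\tau\,\Theta_{E+k}(T_kw).\end{aligned}$$

Let $k\to\infty$ along $\mathcal V$. Weak lower semicontinuity and (3.5) give $\lim_k\Theta(q+e_k)\ge\Theta(q)$. By (3.1) and (3.2), $\lim_k\Theta_{E+k}(T_kw)\le\varphi(w)$. With (3.6), we arrive at

$$(1+r\tau)\Bigl(\Theta_E(q)-\gamma-\sup_{h\ge m}a_h\Bigr)\le2\Theta^m(q)-\Theta(q)+\tau\omega(r)+r\tau\varphi(w).$$

Take the supremum over $E$ and then let $m\to\infty$. This yields

$$\Theta(q)\le\varphi(w)+\frac{\omega(r)}r+\frac{2\gamma}{r\tau}.$$

On the other hand, (3.6) with $E=\{0\}$ and (3.2) give $\Theta(q)\ge\varphi(q)-\tau-\gamma$. Combine the two inequalities, let $\tau\to0$, and then let $r\to0$. □

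**Lemma 3.3** *The conclusion of Lemma 3.2 also holds if $X$ is uniformly convex with a uniformly Gâteaux differentiable norm.*

*Proof.* Again put $q=QPw$ and assume $\varphi(q)>0$.

*Step 1: an isometric orbit.* Let $\widetilde X\supseteq X$ be the ultrapower along the given ultrafilter. Let $\widetilde C$ be the closure of the set of classes of families in $C$. If $t=(t_i)$ tends to infinity, then by (2.4) the rule $(z_i)\mapsto(T_{t_i}z_i)$ defines a nonexpansive mapping $\widetilde T_t$ on $\widetilde C$ which fixes $q$. Put $s=(s_i)$, $\xi_h=(T_hx_i)$ and $\Omega=\{q,\xi_0,\xi_1,\dots\}$.

We may assume that $\widetilde T_s$ is isometric on $\Omega$. Under (R1), this follows by taking $W(x)=\|T_hx-T_{h'}x\|$ and $W(x)=\|T_hx-q\|$. Under (R2), uniform convexity gives $\lim_i\|x_i-x_i'\|=0$, where $x_i'=T_{s_i}x_i$. Moreover,

$$\lim_i\|T_{s_i}T_hx_i'-T_hx_i'\|=\lim_i\|T_{s_i+h}x_i'-T_{s_i+h}x_i\|=0.$$

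Replacing $x_i$ by $x_i'$ therefore leaves $\varphi$ unchanged and makes $\widetilde T_s$ the identity on $\Omega$. Recurrence will not be used again.

The identities $\widetilde T_s\xi_h=\widetilde T_{s+h}\xi_0$ and $\widetilde T_s\xi_0=\widetilde T_{s-h}\xi_h$ show that $\varphi_h(q)=\varphi(q)$ for all $h$. Let $f_h\in X^*$ be the weak* limit of $J(T_hx_i-q)/\varphi(q)$. For each $e$ in $X$, convexity and uniform Gâteaux differentiability give

$$0\le\varphi_h(q+te)-\varphi(q)+t\langle e,f_h\rangle\le o(|t|),\tag{3.7}$$

where the first inequality holds for all $t$ and the second holds as $t\to0$, uniformly in $h$.

For $m$ in $\mathbb N_0$ put $S_m=\widetilde T_{\lfloor s/2\rfloor+m}$. The mapping $\widetilde T_s$ is $S_m$ followed by a nonexpansive mapping, so $S_m$ is isometric on $\Omega$. By Lemma 2.2 it is affine on $\operatorname{conv}\Omega$. Note that $S_m\xi_h=S_{m+h}\xi_0$. Choose a unit functional $g_m\in\widetilde X^*$ norming $S_m\xi_0-q$.

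*Step 2: linearization.* We claim that every finitely supported real sequence $c$ satisfies

$$\Bigl|\sum_hc_h\langle y-q,f_h\rangle\Bigr|\le\Bigl\|\sum_hc_hg_{m+h}\Bigr\|,\quad\forall y\in C,\ \forall m.\tag{3.8}$$

Let $K$ be the convex hull of $q$ and those $\xi_h$ for which $c_h\ne0$. Choose $b$ in the relative interior of $K$. Let $U$ be the linear part of $S_m|_K$, defined on $Z=\operatorname{span}(K-K)$. For $0<t<1$ put

$$v_t=t^{-1}\bigl(S_m(b+t(y-b))-S_mb\bigr)+U(b-q).$$

If $\zeta\in Z$ and $t$ is small, then $b+t(q-b-\zeta)\in K$. Comparing the image of this point with that of $b+t(y-b)$ gives $\|v_t+U\zeta\|\le\|y-q+\zeta\|$. Hence a weak cluster point $v$ of $v_t$ as $t\to0$ satisfies

$$\|v+U\zeta\|\le\|y-q+\zeta\|,\quad\forall\zeta\in Z.$$

In particular $\|v\|\le1$. For $c_h\ne0$, take $\zeta=\pm t^{-1}(\xi_h-q)$ and use (3.7):

$$\varphi(q)\pm t\langle v,g_{m+h}\rangle\le\|\xi_h-q\pm t(y-q)\|=\varphi(q)\pm t\langle y-q,f_h\rangle+o(t).$$

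Thus $\langle v,g_{m+h}\rangle=\langle y-q,f_h\rangle$, and (3.8) follows.

*Step 3: averaging.* Apply Lemma 2.3 to the uniformly smooth space $\widetilde X^*$, and define

$$|c|=\Bigl(\operatorname{LIM}_m\Bigl\|\sum_hc_hg_{m+h}\Bigr\|_0^\nu\Bigr)^{1/\nu}.$$

This seminorm bounds the left side of (3.8) and inherits the inequality of Lemma 2.3. The associated Banach space is therefore uniformly convex, and the right shift $\sigma$ acts on it as a linear isometry. By the mean ergodic theorem, $c^H=H^{-1}1_{\{0,\dots,H-1\}}$ converges to a $\sigma$-invariant vector. Consequently

$$\eta_H:=\sup_{k,l}|\sigma^kc^H-\sigma^lc^H|\to0.$$

Define $f\in X^*$ by $\langle e,f\rangle=\operatorname{LIM}_l\langle e,f_l\rangle$. Apply (3.8) to $\sigma^kc^H-\sigma^lc^H$ and take $\operatorname{LIM}_l$. With the first inequality in (3.7), this gives

$$\frac1H\sum_{h<H}\varphi_{k+h}(y)\ge\varphi(q)-\langle y-q,f\rangle-\eta_H,\quad\forall y\in C,\ \forall k.$$

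Put $y=T_kw$, let $k\to\infty$ along $\mathcal V$, and then let $H\to\infty$. By (3.1),

$$\varphi(w)\ge\varphi(q)-\langle Pw-q,f\rangle.$$

Finally, $\psi=\operatorname{LIM}_l\varphi_l$ satisfies $\psi(T_ky)\le\psi(y)+a_k$ on $C$. Proposition 3.1(b) gives $\psi(q+t(Pw-q))\ge\psi(q)$ for $0\le t\le1$. By (3.7), $\langle Pw-q,f\rangle\le0$, which completes the proof. □

We now come to the main result. For $u$ and $x$ in $C$, write

$$\Gamma_u(x)=\langle u-Qu,J(x-Qu)\rangle.$$

The function $\Gamma_u$ is uniformly continuous on $C$, and $|\Gamma_u|\le1$.

**Theorem 3.4** *Let $C$ be a nonempty bounded closed convex subset of an admissible space. Let $\mathcal T$ be an asymptotically regular, nearly asymptotically nonexpansive semigroup of demicontinuous self-mappings of $C$. Fix $u$ in $C$ and $\varepsilon>0$, and put $B=\{x\in C:\Gamma_u(x)\ge\varepsilon\}$.*

*(i) There is $N$ such that, for every $x$ in $C$, the set $\{t\in G:T_tx\in B\}$ is covered by $N$ intervals of length one.*

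*(ii) There are $q_1,\dots,q_m$ in $F$ and $\beta,s_0>0$ such that $W(x)=\sum_j\|x-q_j\|$ satisfies*

$$W(\tfrac12(x+T_sx))\le W(x)-\beta,\quad\forall x\in B,\ \forall s\ge s_0.$$

*In particular, $\|x-T_sx\|\ge2\beta/m$ for these $x$ and $s$.*

*Proof.* We first show that no recurrent family has all its points $x_i$ in $B$. Put $w_t=Qu+t(u-Qu)$ for $0<t\le1$. Lemmas 3.2 and 3.3 and Proposition 3.1(b) give $\varphi(Qu)\le\varphi(w_t)$. By (2.1),

$$2t\lim_i\langle u-Qu,J(x_i-w_t)\rangle\le\varphi(Qu)^2-\varphi(w_t)^2\le0.$$

Dividing by $t$ and letting $t\to0$, we obtain $\lim_i\Gamma_u(x_i)\le0$.

(i) Suppose the assertion fails. Then for every $n$, some orbit visits $B$ at $n$ times whose mutual distances are at least $n$. Indeed, otherwise a maximal $n$-separated set of visiting times would give a cover by $2n^2$ unit intervals.

Let $i=(\mathcal W,l)$, where $\mathcal W$ is a finite set of bounded functions on $C$ and $l\in\mathbb N$. Choose $n\ge l$ large. By the pigeonhole principle, there are two of the $n$ visits at which the values of each member of $\mathcal W$ differ by at most $1/l$. Write the two points as $x_i$ and $T_{s_i}x_i$, with $s_i\ge l$. Order the indices componentwise and take an ultrafilter refining the order filter. Then (R1) holds and $x_i\in B$, a contradiction.

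(ii) Suppose the assertion fails. For $i=(D,l)$, with $D\subseteq F$ finite and nonempty, choose $x_i\in B$ and $s_i\ge l$ such that $|D|a_{s_i}\le1/l$ and

$$\sum_{q\in D}\bigl(\|\tfrac12(x_i+T_{s_i}x_i)-q\|-\|x_i-q\|\bigr)>-1/l.$$

Each summand is at most $a_{s_i}$, so each lies in $[-2/l,1/l]$. Along an ultrafilter refining the order filter, (R2) holds. This is again a contradiction. □

## 4 Convergence of the hybrid iterative methods

Let $y^*$ be the solution of (1.1), and put $\Gamma=\Gamma_{Ay^*}$. Thus $\Gamma(x)=\langle Ay^*-y^*,J(x-y^*)\rangle$. The assumption on $A$ gives

$$\langle Ax-x,J(x-y^*)\rangle\le\Gamma(x)-\Phi(\|x-y^*\|),\quad\forall x\in C.\tag{4.1}$$

Both explicit methods have the form

$$x_{n+1}=y_n+\alpha_n(Av_n-v_n)+o(\alpha_n),\qquad\|v_n-y_n\|\to0,\tag{4.2}$$

with $x_n,y_n,v_n$ in $C$. Instead of proving $\limsup_n\Gamma(v_n)\le0$ directly, we control the total weight of the exceptional steps. The *weight* of a set of indices is the sum of the corresponding $\alpha_n$.

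**Lemma 4.1** *Let $\alpha_n>0$ satisfy $(L1)$ and $(L2)$. Assume (4.2) and $\|y_n-y^*\|\le\|x_n-y^*\|+o(\alpha_n)$. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that*

$$\sum_{k\le n<l,\ \Gamma(v_n)\ge\varepsilon}\alpha_n\to0\quad(k\to\infty),\tag{4.3}$$

*uniformly over blocks $[k,l)$ of weight at most $\delta$. Then $x_n\to y^*$.*

*Proof.* Put $d_n=\|x_n-y^*\|$. We have $\|x_{n+1}-v_n\|\to0$, and both $A$ and $\Gamma$ are uniformly continuous. Hence (2.1) and (4.1) give

$$d_{n+1}^2\le d_n^2+2\alpha_n\bigl(\Gamma(v_n)-\Phi(d_{n+1})+o(1)\bigr).\tag{4.4}$$

Also $d_{n+1}\le d_n+2\alpha_n$ for large $n$.

Fix $r>0$, put $\varepsilon=\Phi(r)/2$, and choose a corresponding $\delta\le r$. Divide a tail of $\mathbb N$ into consecutive blocks with weights in $[\delta/2,\delta]$. Consider a sufficiently late block $[k,l)$. If $d_{n+1}\ge r$ for all $n$ in the block, then (4.3) and (4.4) give $d_l^2\le d_k^2-\varepsilon\delta/2$. Otherwise $d_l\le r+2\delta\le3r$.

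The first alternative cannot hold for all late blocks. Once the second has occurred, $d_l\le3r$ at every later endpoint, and so $d_n\le5r$ for all large $n$. Since $r$ is arbitrary, $d_n\to0$. □

**Theorem 4.2** *Assume (H). Let $\alpha_n\in(0,1]$ and $s_n\in G\setminus\{0\}$ satisfy*

$$\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{\min\{1,s_n\}}\to0,\qquad\frac{a_{s_n}}{\alpha_n}\to0.$$

*Then, for every $x_1$ in $C$, the sequence (1.3) converges strongly to $y^*$. More generally, so does every sequence satisfying (4.2) with $y_n=T_{s_n}x_n$.*

*Proof.* Only (4.3) needs to be checked. Given $\varepsilon$, choose $\delta$ so that $\Gamma$ changes by at most $\varepsilon/2$ over distances at most $3\delta$. Let $N$ be given by Theorem 3.4(i) for $\varepsilon/2$.

In a block $[k,l)$ of weight at most $\delta$, put $t_n=s_k+\dots+s_n$. We have $y_k=T_{t_k}x_k$ and

$$\|y_{n+1}-T_{t_{n+1}}x_k\|\le\|y_n-T_{t_n}x_k\|+(1+o(1))\alpha_n+a_{s_{n+1}}.$$

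For large $k$ it follows that $\|v_n-T_{t_n}x_k\|\le3\delta$ throughout the block. Hence the times $t_n$ with $\Gamma(v_n)\ge\varepsilon$ lie in $N$ unit intervals.

Let $\kappa_k=\sup_{n\ge k}\alpha_n/\min\{1,s_n\}$. In each unit interval, the first index has weight at most $\kappa_k$, and the remaining indices have $\sum s_n\le1$. So the sum in (4.3) is at most $2N\kappa_k$, which tends to $0$. □

**Theorem 4.3** *Assume (H). Let $s_n\to\infty$, and let $\lambda_n,\theta_n>0$ satisfy*

$$\lambda_n(1+\theta_n)\le1,\qquad\lambda_n\to0,\qquad\theta_n\to0,\qquad\sum_n\lambda_n\theta_n=\infty,\qquad\frac{a_{s_n}}{\theta_n}\to0.$$

*Then, for every $x_1$ in $C$, the sequence (1.4) converges strongly to $y^*$.*

*Proof.* Take $\alpha_n=\lambda_n\theta_n$, $v_n=x_n$ and $y_n=(1-\lambda_n)x_n+\lambda_nT_{s_n}x_n$ in (4.2). For every $q$ in $F$,

$$\|y_n-q\|\le\|x_n-q\|+\lambda_na_{s_n}=\|x_n-q\|+o(\alpha_n).$$

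Given $\varepsilon$, let $B$, $W$, $m$ and $\beta$ be as in Theorem 3.4(ii). The function $W$ is convex and $m$-Lipschitzian, with values in $[0,m]$ on $C$. For large $n$, the point $y_n$ is the convex combination of $x_n$ and $\frac12(x_n+T_{s_n}x_n)$ with coefficients $1-2\lambda_n$ and $2\lambda_n$. Therefore

$$W(x_{n+1})\le W(x_n)+2m\alpha_n-2\beta\lambda_n1_B(x_n).$$

Summing over a late block $[k,l)$ of weight at most one gives $\sum\lambda_n1_B(x_n)\le3m/(2\beta)$. The sum in (4.3) is thus at most $3m(2\beta)^{-1}\sup_{n\ge k}\theta_n$. Lemma 4.1 applies. □

**Theorem 4.4** *Assume (H). Let $s_n\to\infty$, and let $b_n\in(0,1)$ satisfy $b_n\to0$ and $a_{s_n}/b_n\to0$. Then every sequence in $C$ satisfying (1.2) converges strongly to $y^*$. If $\mathcal T$ is nonexpansive, such a sequence exists and is unique.*

*Proof.* Since $\|y_n-T_{s_n}y_n\|\le b_n$, Theorem 3.4(ii) gives $\limsup_n\Gamma(y_n)\le0$. Moreover,

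$$b_n\langle Ay_n-y_n,J(y_n-y^*)\rangle=(1-b_n)\langle y_n-T_{s_n}y_n,J(y_n-y^*)\rangle\ge-a_{s_n}.$$

By (4.1), $\Phi(\|y_n-y^*\|)\le\Gamma(y_n)+a_{s_n}/b_n$. Hence $y_n\to y^*$. The last assertion follows from Lemma 2.4. □

**Remark 4.5** (I) In admissible spaces, Theorems 4.2 and 4.4 show that the uniformity in (1.5), assumed for the Browder and Halpern schemes in [1, 9, 19], is unnecessary. Regularity cannot simply be omitted. For $T_n=(-I)^n$, $s_n=2n$ and $A\equiv u\ne0$, the solution of (1.2) is $y_n=u$, whereas $F=\{0\}$.

(II) For a nonexpansive semigroup, $C$ may be unbounded provided that $F\ne\emptyset$ and $A(C)$ is bounded. Intersect $C$ with a ball centered in $F$ which contains $A(C)$ and $x_1$. The limit does not depend on the radius of the ball, so it solves (1.1) on all of $F$.

(III) Theorem 4.3 does not need the condition $\lambda_n/\theta_n\to0$ of [16, Theorem 4.4]. On the other hand, $\theta_n\to0$ is not listed there and cannot be omitted. On $[0,1]$, take $T_s=0$ for $s>0$, $A\equiv1$, $\theta_n=1$ and $\lambda_n=1/(n+2)$. Then (1.4) converges to $1/2\notin F$. Our proofs do not use the convergence theorems of [16].

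(IV) We do not know whether Theorem 3.4 holds in every reflexive strictly convex space with a uniformly Gâteaux differentiable norm, or for the semigroups of pseudo-contractions considered in [16].

## 5 Applications

In this section $X$ is admissible, $C$ is bounded, closed and convex, and $A$ is as in (H). For a single mapping $T$, problem (1.1) is taken over $F=F(T)$.

Theorem 4.2 with $s_n=1$ gives the following.

**Corollary 5.1** *Let $T:C\to C$ be nonexpansive, with $\|T^{n+1}x-T^nx\|\to0$ for every $x$ in $C$. If $\alpha_n\in(0,1)$ satisfies $(L1)$ and $(L2)$, then the iteration $x_{n+1}=Tx_n-\alpha_n\mathcal F(Tx_n)$ converges strongly to the solution of (1.1). In particular, Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ converges strongly to $Qu$.*

Constant mappings and the identity show that $(L1)$ and $(L2)$ remain necessary for this class. Theorems 4.2 and 4.4 with $s_n=n$ give a version of the results of Schu [17] and Lim and Xu [12] that requires neither (1.5) nor a hypothesis on the approximants.

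**Corollary 5.2** *Let $T:C\to C$, and suppose that $T^n$ has Lipschitz constant $k_n\ge1$ with $k_n\to1$. Suppose also that $\|T^{n+1}x-T^nx\|\to0$ for every $x$ in $C$. Let $b_n\in(0,1)$ satisfy $b_n\to0$ and $(k_n-1)/b_n\to0$. For $u$ in $C$, the points $y_n=b_nu+(1-b_n)T^ny_n$, defined for large $n$ by the contraction principle, converge strongly to $Qu$. If $\sum_nb_n=\infty$, so does the iteration $x_{n+1}=b_nu+(1-b_n)T^nx_n$.*

We turn to Bruck's method for a pseudo-contraction $T:C\to C$ with Lipschitz constant $L$. The equation $x'=Tx-x$ is equivalent to

$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}Tx(s)\,ds,$$

so successive approximation produces global solutions in $C$. By pseudo-contractivity, the resulting *flow* $\{S_t:t\ge0\}$ is a nonexpansive semigroup. Its common fixed point set is $F(T)$, and

$$\|S_tx-x-t(Tx-x)\|\le(1+L)t^2.\tag{5.1}$$

**Proposition 5.3** *Suppose that $X$ is also uniformly convex. Then the flow of every uniformly Lipschitzian pseudo-contraction $T:C\to C$ is asymptotically regular.*

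*Proof.* Let $L$ be a Lipschitz constant for all $T^n$, and fix $x$ in $C$. The limit $\ell(h)=\lim_{t\to\infty}\|S_{t+h}x-S_tx\|$ exists by monotonicity. In the ultrapower along $\mathcal V$, let $\widetilde T$ and $\widetilde S_h$ be the induced mappings, and put $\xi(t)=(S_{n+t}x)_n$ for real $t$. Then $\xi$ is bounded and Lipschitzian, and

$$\widetilde S_h\xi(t)=\xi(t+h),\qquad\|\xi(t)-\xi(t')\|=\ell(|t-t'|).$$

By Lemma 2.2, each $\widetilde S_h$ is affine on $\overline{\operatorname{conv}}\,\xi(\mathbb R)$.

For a Schwartz function $f$, write $\xi[f]=\int f(t)\xi(t)\,dt$ and $Df=f-f'$. If $f$ is a probability density, then $\widetilde S_h\xi[f]=\xi[f(\cdot-h)]$. Differentiating at $h=0$ and using (5.1), we obtain

$$\widetilde T\xi[f]=\xi[Df].\tag{5.2}$$

Fix $n\ge2$. Let $f$ be a Gaussian density convolved $n$ times with $e^t1_{(-\infty,0)}(t)$. Since $D$ undoes one convolution, $f,Df,\dots,D^nf$ are strictly positive Schwartz probability densities. Let $\psi$ be smooth and compactly supported, with $\int\psi=0$. For small $\delta>0$, the functions $D^j(f+\delta\psi)$, $0\le j\le n$, are probability densities as well. Apply (5.2) $n$ times to $f$ and to $f+\delta\psi$, and subtract. This gives

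$$\|\xi[D^n\psi]\|\le L\|\xi[\psi]\|.\tag{5.3}$$

Put $\eta(t)=\xi[\psi(\cdot-t)]$ and $\eta_n=(1+d/dt)^n\eta$. All derivatives of $\eta$ are bounded, and (5.3) for the translates of $\psi$ gives $\|\eta_n\|_\infty\le L\|\eta\|_\infty$. Solving for $\eta$ yields $\eta=p_n*\eta_n$, where $p_n(t)=t^{n-1}e^{-t}/(n-1)!$ for $t>0$ and $p_n(t)=0$ otherwise. Therefore, by Stirling's formula,

$$\|\eta'\|_\infty\le L\|\eta\|_\infty\|p_n'\|_1=2L\|\eta\|_\infty\max p_n\to0\quad(n\to\infty).$$

Thus $\xi[\psi']=0$ for every such $\psi$, which means that $\xi''=0$ in the sense of distributions. Being bounded, $\xi$ is constant. Hence $\ell\equiv0$. □

**Theorem 5.4** *Let $T:C\to C$ be a Lipschitzian pseudo-contraction whose flow is asymptotically regular. This holds, in particular, if $X$ is uniformly convex and $T$ is uniformly Lipschitzian. Let $\lambda_n,\theta_n>0$ satisfy*

$$\lambda_n(1+\theta_n)\le1,\qquad\theta_n\to0,\qquad\lambda_n/\theta_n\to0,\qquad\sum_n\lambda_n\theta_n=\infty.$$

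*Then, for every $x_1$ in $C$, the sequence*

$$x_{n+1}=(1-\lambda_n(1+\theta_n))x_n+\lambda_nTx_n+\lambda_n\theta_nAx_n$$

*converges strongly to the unique solution of (1.1) over $F(T)$.*

*Proof.* Put $s_n=\lambda_n$, $\alpha_n=\lambda_n\theta_n$, $y_n=S_{\lambda_n}x_n$ and $v_n=x_n$. Since $\lambda_n^2=o(\alpha_n)$, estimate (5.1) gives (4.2). Also $\alpha_n/\min\{1,s_n\}=\theta_n\to0$. Apply Theorem 4.2 to the flow. The particular case is Proposition 5.3. □

Theorem 5.4 requires neither acceptably paired sequences [3] nor the condition $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$ of Chidume and Zegeye [7]. For general monotone operators, Cominetti, Peypouquet and Sorin [8] showed that oscillating parameters can destroy convergence of the corresponding continuous method.

The uniformly Lipschitzian pseudo-contractions are not contained in the strict pseudo-contractions of Browder and Petryshyn [5]. For example, let $T(x,y)=(2y,0)$ on the rectangle $[-2,2]\times[-1,1]$ in the Euclidean plane. It is pseudo-contractive and $T^2=0$, but $(1-\lambda)I+\lambda T$ is not nonexpansive for any $\lambda>0$.
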